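# Characterization of Reward Classes that Force Cauchy Regret Tails on Optimal Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of reward distributions is *discrimination equivalent* when the Fan–Glynn lower bound forces a Cauchy-type regret tail on every asymptotically optimal bandit algorithm, at every instance. The property has been characterized only for single-parameter exponential families. Panda and Agrawal (2026) extended it to general classes and showed that it makes their tail bound for $\mathrm{KL}_{\inf}$-UCB tight. They name no class that has the property and also meets their concentration assumptions.

We determine which rewards are compatible with the property. A distribution belongs to some discrimination-equivalent class if and only if its support is infinite. It belongs to a *convex* one if and only if its left tail has no exponential moment, and the class can then be chosen to meet the concentration assumptions. On convex classes meeting these assumptions, a centered version of $\mathrm{KL}_{\inf}$-UCB remains optimal and has tail exponent at least $1+\Delta/\sigma$, where $\Delta$ is the gap and $\sigma$ is the left-tail scale of the best arm. Without convexity, bounded rewards can force Cauchy tails, and we give two exact criteria. Positive $s$-concave densities on an interval ($s\le0$) do so precisely when $s\ge-1$. Analytic exponential families on an interval do so precisely under a geometric condition, which can fail already with two parameters.

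## 1 Introduction

In the multi-armed bandit problem, a learner repeatedly samples one of $K$ unknown reward distributions. Its regret is the reward lost by not always sampling the one with the largest mean. Lai and Robbins (1985) and Burnetas and Katehakis (1996) identified the smallest possible growth rate of the expected regret. Algorithms attaining this rate are known for exponential families, bounded rewards and heavy-tailed rewards (Honda and Takemura, 2010; Cappé et al., 2013; Agrawal et al., 2021).

A small expectation leaves room for runs in which the best arm is abandoned for a long time. Fan and Glynn (2025) proved a polynomial lower bound on the probability of such runs, valid for all optimal algorithms. In its most severe form, the bound says that regret exceeds $x$ with probability $x^{-1+o(1)}$, as for a truncated Cauchy distribution. They called the responsible property of the reward model *discrimination equivalence*, and characterized it for single-parameter exponential families (SPEFs).

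Panda and Agrawal (2026) carried this theory over to generic rewards. Under two concentration assumptions, they proved that $\mathrm{KL}_{\inf}$-UCB is optimal and that the pull count of the $i$-th best arm has tail exponent at least $i-1$. Their Corollary 4.8 shows that this exponent is exact if the class is also discrimination equivalent.

The two hypotheses of that corollary are hard to reconcile. The Gaussian family is discrimination equivalent, but like every class of atomless laws it violates the first concentration assumption. The bounded and moment-bounded classes satisfy both assumptions, but are not discrimination equivalent. Panda and Agrawal also report knowing no discrimination-equivalent classes other than those of Fan and Glynn. This leads to our central question:

> *Which rewards can belong to a discrimination-equivalent class, and can such a class satisfy the assumptions under which $\mathrm{KL}_{\inf}$-UCB is analyzed?*

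The answer turns on whether the class is closed under mixtures. Our contributions are as follows.

- We characterize the distributions that lie in some discrimination-equivalent class, and those that lie in a convex one (Theorem 3.2). The second condition is that the left tail has no exponential moment. Imposing the concentration assumptions does not change it. This determines exactly which rewards the tightness corollary can cover among convex classes.

- For convex classes, we bound the Fan–Glynn exponent away from its Cauchy value by an explicit margin (Theorem 3.1). Under the concentration assumptions, a centered $\mathrm{KL}_{\inf}$-UCB algorithm realizes this margin at no first-order cost in expected regret (Theorem 4.1).

- We give necessary and sufficient conditions for two kinds of non-convex models: shape-constrained densities (Theorem 5.1) and multi-parameter exponential families on an interval (Theorem 5.2). The second result shows that the known criterion for bounded SPEFs fails in dimension two.

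**Organization:** Section 2 fixes notation and assumptions. Section 3 answers the central question, and Section 4 presents the algorithm. Section 5 treats non-convex models. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

### 2.1 Multi-arm Bandit Setup

A *class* $\mathcal M$ is a set of distributions on $\mathbb R$ whose means $m(\nu)$ are finite and not all equal. It is *convex* if it is closed under finite mixtures. For any distribution $Q$, let

$$\mathrm{KL}_{\inf}(Q,x)=\inf\{\mathrm{KL}(Q,\eta):\eta\in\mathcal M,\ m(\eta)\ge x\}.$$

In an instance $\boldsymbol\nu\in\mathcal M^K$ with $K\ge2$, arm $a$ produces i.i.d. rewards $X_{a,1},X_{a,2},\dots$ with law $\nu_a$ and mean $\mu_a$, independently of the other arms. Arm 1 is optimal, and in statements about tails we assume $\mu_1>\dots>\mu_K$. We write $N_a(T)$ for the number of pulls of arm $a$ in $T$ rounds, and $\hat\nu_{a,n}$ for the empirical law of its first $n$ rewards.

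An algorithm is *$\mathcal M^K$-optimal* if $\mathbb E[N_a(T)]/\log T\to1/\mathrm{KL}_{\inf}(\nu_a,\mu_1)$ for every instance and every suboptimal arm. For $\gamma\in(0,1)$, put $\mathcal D_\gamma(T)=[\log^{1+\gamma}T,(1-\gamma)T]$.

### 2.2 Discrimination Equivalence

Let $\nu\in\mathcal M$ and $\mu<m(\nu)$. A *decoy* for $(\nu,\mu)$ is a law $Q\in\mathcal M$ with $m(Q)<\mu$ and $\mathrm{KL}(Q,\nu)<\infty$. Define

$$C(\nu,\mu)=\inf_{Q\text{ a decoy}}\frac{\mathrm{KL}(Q,\nu)}{\mathrm{KL}_{\inf}(Q,\mu)}\in[1,\infty].$$

Throughout, an empty infimum and a positive number divided by zero are $\infty$. The Fan–Glynn bound, as given in Panda and Agrawal (2026, Theorem 4.1), states that every $\mathcal M^K$-optimal algorithm satisfies

$$\liminf_{T\to\infty}\ \inf_{x\in\mathcal D_\gamma(T)}\frac{\log\mathbb P(N_i(T)>x)}{\log x}\ge-\sum_{j<i}C(\nu_j,\mu_i).\tag{1}$$

**Definition 2.1** (Panda and Agrawal, 2026). The class $\mathcal M$ is *discrimination equivalent* (DE) if $C(\nu,m(\nu'))=1$ whenever $\nu,\nu'\in\mathcal M$ and $m(\nu')<m(\nu)$.

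A DE class has no member of smallest mean, since there would be no decoy below that mean.

### 2.3 Regular Distribution Classes

We call a class $\mathcal L$ *regular* if it satisfies the following two assumptions of Panda and Agrawal. Here $\hat\nu_n$ is the empirical law of $n$ samples from $\nu$.

**Assumption 2.2.** There is a function $g(n)=C_1\log(1+n)+C_2$, with $C_1,C_2>0$, such that for all $\nu\in\mathcal L$ and $z\ge0$,

$$\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu))\ge g(n)+z\big)\le e^{-z}.$$

**Assumption 2.3.** For $\nu\in\mathcal L$ and $x>m(\nu)$, the value $V=\mathrm{KL}_{\inf}(\nu,x)$ is positive. If it is finite, there are $c,d_0>0$ with

$$\mathbb P\big(\mathrm{KL}_{\inf}(\hat\nu_n,x)\le V-d\big)\le e^{-ncd^2}\qquad(n\ge1,\ 0<d<d_0).$$

If it is infinite, $\mathbb P(\mathrm{KL}_{\inf}(\hat\nu_n,x)\le v)$ decays exponentially for each finite $v$.

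We have spelled out positivity and the case $V=\infty$, which the original statement leaves implicit. The standard regular classes are $\mathcal L_{[a,b]}$, the laws on $[a,b]$, and $\mathcal L_{B,\varepsilon}$, the laws with $\mathbb E|X|^{1+\varepsilon}\le B$. Both are convex.

## 3 Rewards Compatible with Discrimination Equivalence

### 3.1 Exponent Lower Bound for Convex Classes

Let $\underline m=\inf_{\eta\in\mathcal M}m(\eta)\ge-\infty$. Define the *left-tail scale* of $\nu$ by

$$\sigma(\nu)=\inf\big\{\sigma>0:\ \mathbb E_\nu\, e^{2(m(\nu)-X)/\sigma}\le e^2\big\}.$$

It is finite exactly when $\mathbb E_\nu e^{-tX}<\infty$ for some $t>0$. It is at most $\sigma$ if $\nu$ is $\sigma$-sub-Gaussian.

**Theorem 3.1.** *If $\mathcal M$ is convex, $\nu\in\mathcal M$ and $\underline m\le\mu<m(\nu)$, then*

$$C(\nu,\mu)\ \ge\ \kappa(\nu,\mu):=1+\frac{m(\nu)-\mu}{\min\{\sigma(\nu),\ \mu-\underline m\}}.$$

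The proof is in Appendix A.2. The slack between $m(\nu)$ and $\mu$ lets us mix some of the decoy into $\nu$, and the mixture explains the decoy better than $\nu$ does. The permitted weight is small only if the decoy has a very low mean. Under a light left tail such a decoy is far from $\nu$, so even a small weight helps substantially.

For every convex class on $[0,1]$, with $\Delta=m(\nu)-\mu$, the theorem gives

$$C(\nu,\mu)\ge\max\{1+2\Delta,\ m(\nu)/\mu\}.$$

For comparison, the Bernoulli class has $C(\nu,\mu)=\log(1-m(\nu))/\log(1-\mu)$ (Fan and Glynn, 2025). So the second term is sharp for small means. Taking $\mu=1-1/e$ and $\Delta\to0$ shows that the constant $2$ cannot be raised above $e$.

### 3.2 The Characterization

**Theorem 3.2.** *Let $\nu_0$ be a distribution with finite mean.*

*(a) It belongs to some DE class if and only if its support is infinite.*

*(b) The following are equivalent:*

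1. *$\nu_0$ belongs to a convex DE class;*
2. *$\nu_0$ belongs to a convex, regular DE class;*
3. *$\mathbb E_{\nu_0}e^{-tX}=\infty$ for every $t>0$.*

Part (b) shows that regularity and discrimination equivalence can hold together, even in a class containing a law with all moments finite. It also shows that no convex DE class contains a Gaussian law, or any law bounded below.

*Proof Outline:* The necessity of a heavy left tail follows from Theorem 3.1. For the converse we impose one constraint, $\mathbb E[X+\psi(X)]<b$, where $\psi$ is very large on a sparse sequence of intervals. A heavy left tail lets a decoy lower its mean at almost no cost in divergence. This frees enough of the constraint for the decoy to concentrate on one of the intervals. No member with a high mean can give that interval substantially more mass than $\nu_0$ does. The details are in Appendix A.3.

When the left tail is as heavy as a finite mean permits, a simpler class is DE.

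**Example 3.3.** Take all laws on $(-\infty,1]$ that have a finite mean and no finite moment of higher order. This class is convex. For a member $\nu$, the set $A=(-\infty,-y]$ has $\nu(A)\ge y^{-1-o(1)}$ along some sequence $y\to\infty$. By Markov's inequality, members with mean at least $\mu$ give $A$ mass at most $(1-\mu)/(1+y)$. Lemma A.2, applied to the decoys $\nu(\cdot\mid A)$, gives $C(\nu,\mu)=1$.

## 4 Centered $\mathrm{KL}_{\inf}$-UCB Algorithm and its Regret Tail

Theorem 3.1 concerns the lower bound (1). We now show that an optimal algorithm achieves the margin it leaves.

The mixing argument does not apply directly to an empirical law, which may lie outside the class. We therefore measure the increase of $\mathrm{KL}_{\inf}$ from its value at an estimate of the mean. Put

$$F_{a,n}(x)=\mathrm{KL}_{\inf}(\hat\nu_{a,n},x),\qquad \hat m_{a,n}=\frac1n\sum_{l\le n}\min\{X_{a,l},n^{1/4}\},$$

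$$J_a(n,t)=\Big\{x:\ F_{a,n}(x)\le F_{a,n}(\hat m_{a,n})+\frac{\log t+2\log\log t+g(n)}{n}\Big\}.$$

Each $J_a(n,t)$ is a left half-line or all of $\mathbb R$, so these sets are totally ordered by inclusion.

> **Algorithm 1: Centered $\mathrm{KL}_{\inf}$-UCB**
>
> **Input:** $K$, the class $\mathcal L$, and the function $g$.
>
> **Initialization:** Sample every arm once.
>
> **For** $t=K+1,K+2,\dots$: pull an arm whose set $J_a(N_a(t-1),t)$ is largest.

**Theorem 4.1.** *Let $\mathcal L$ be convex and regular. For every $\boldsymbol\nu\in\mathcal L^K$ and every suboptimal arm $i$, Algorithm 1 satisfies*

$$\limsup_{T\to\infty}\frac{\mathbb E[N_i(T)]}{\log T}\le\frac1{\mathrm{KL}_{\inf}(\nu_i,\mu_1)},\tag{2}$$

$$\limsup_{T\to\infty}\ \sup_{x\in\mathcal D_\gamma(T)}\frac{\log\mathbb P(N_i(T)>x)}{\log x}\le-\sum_{j<i}\kappa(\nu_j,\mu_i).\tag{3}$$

See Appendix A.4 for the proof. Bound (2) is the guarantee of Panda and Agrawal (2026, Theorem 3.1). Bound (3) holds uniformly over $\mathcal D_\gamma(T)$. It strictly improves their exponent $i-1$ whenever $\underline m$ is finite or some better arm has $\sigma(\nu_j)<\infty$. The algorithm does not need to know $\sigma(\nu_j)$.

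**Bounded-support models.** On $\mathcal L_{[a,b]}$ the centering term is zero, so Algorithm 1 is $\mathrm{KL}_{\inf}$-UCB itself. Each better arm contributes at least $1+2(\mu_j-\mu_i)/(b-a)$ to the exponent.

**Moment-bounded models.** On $\mathcal L_{B,\varepsilon}$, each better arm contributes at least $1+(\mu_j-\mu_i)/(\mu_i+B^{1/(1+\varepsilon)})$.

**Discrimination-equivalent models.** The classes built for Theorem 3.2(b) have no largest mean, so (2) matches the Burnetas–Katehakis bound at every instance. On these classes, (1) and (3) agree and the exponent is exactly $i-1$.

## 5 Exact Criteria for Non-convex Models

A DE class of bounded rewards must be non-convex. We now decide the property for two standard kinds of such classes.

### 5.1 Shape-constrained Models

A positive density $p$ is *$s$-concave*, for $s<0$, if $p^s$ is convex. It is $0$-concave if $\log p$ is concave. Let $\mathcal S_s$ be the class of positive $s$-concave densities on $(0,1)$. These classes grow as $s$ decreases.

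**Theorem 5.1.** *For $s\le0$, the class $\mathcal S_s$ is DE if and only if $s\ge-1$. The class of positive log-concave densities on $\mathbb R$ is also DE.*

The range $s\ge-1$ is that of Borell's (1975) convex measures on the line.

*Proof Outline:* The decoys are narrow spikes placed below $\mu$. For $s\ge-1$, a density with mean at least $\mu$ is bounded near the spike, so it explains the spike no better than $\nu$ does, to first order. For $s<-1$, a member can contain the spike and still place a fixed amount of mass far to its right. The full argument is in Appendix A.5.

### 5.2 Multi-parameter Exponential Families

Let $1,\varphi_1,\dots,\varphi_k$ be linearly independent and real-analytic on an open interval containing $[0,1]$, with $\varphi_1(x)=x$. Write $\mathcal V$ for their span, and consider the following densities on $[0,1]$:

$$\mathcal M_{\mathcal V}=\Big\{e^{v}:\ v\in\mathcal V,\ \int_0^1e^{v}=1\Big\}.$$

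A *contact set* is the zero set in $[0,1]$ of a nonzero $h\in\mathcal V$ that is nonnegative on $[0,1]$. Geometrically, it records where a supporting hyperplane touches the curve $(\varphi_1,\dots,\varphi_k)$. It is *maximal* if no other contact set contains it.

**Theorem 5.2.** *(a) The class $\mathcal M_{\mathcal V}$ is DE if and only if every interval $[0,\epsilon]$ with $\epsilon>0$ contains a maximal contact set.*

*(b) Suppose the Wronskian of $1,\varphi_1,\dots,\varphi_k$ is nonzero at $0$. Let $h_*$ be the unique element of $\mathcal V$ with $h_*(x)=x^k+O(x^{k+1})$ as $x\to0$. The class is DE if $h_*>0$ on $(0,1]$, and it is not DE if $h_*$ takes a negative value there.*

The proof is in Appendix A.6.

**Example 5.3.** For log-densities that are polynomials of degree at most $k$, we have $h_*=x^k$. Hence $C\equiv1$ for every $k$. In contrast, the class of all densities on $[0,1]$ has $C\ge1+2\Delta$ by Theorem 3.1. The exponents of the finite-dimensional models therefore do not approach that of the nonparametric model.

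**Example 5.4.** Take the statistics $x$ and $x^2-cx^3$. Then $h_*=x^2(1-cx)$, so the family is DE for $c<1$ and is not DE for $c>1$. With one parameter, a bounded family is DE exactly when it has no atom at its left endpoint (Fan and Glynn, 2025). With two parameters, the answer depends on the statistics over the whole interval.

## 6 Conclusion, Limitations and Future Works

Among convex classes, discrimination equivalence requires a heavy left tail, and every such tail occurs in a regular DE class. Among non-convex classes, it holds for familiar models of bounded rewards, with sharp boundaries in both settings we studied.

Several questions remain. The quantity $\kappa$ is a lower bound on $C$ and need not equal it. The classes in Theorem 3.2 are tailored to $\nu_0$, and we do not decide which laws lie in a regular DE class when convexity is dropped. The classes of Section 5 are not regular. Our results apply to every optimal algorithm for them, but we do not construct one. Finally, Theorem 5.2 does not cover unbounded or discrete exponential families.

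## References

- Agrawal, S., Juneja, S., and Glynn, P. (2020). Optimal δ-correct best-arm selection for heavy-tailed distributions. *ALT*.
- Agrawal, S., Juneja, S., and Koolen, W. (2021). Regret minimization in heavy-tailed bandits. *COLT*.
- Audibert, J.-Y., Munos, R., and Szepesvári, C. (2009). Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*.
- Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*.
- Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica*.
- Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families*. IMS.
- Burnetas, A. and Katehakis, M. (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Annals of Statistics*.
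- Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*.
- Fan, L. and Glynn, P. (2025). The fragility of optimized bandit algorithms. *Operations Research*. arXiv:2109.13595.
- Gupta, P., Sethi, A., and Agrawal, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Karlin, S. and Studden, W. (1966). *Tchebycheff Systems*. Interscience.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*.
- Nishiyama, T. and Sason, I. (2020). On relations between the relative entropy and χ²-divergence, generalizations and applications. *Entropy*.
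- Panda, S. and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Ramdas, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- Salomon, A. and Audibert, J.-Y. (2011). Deviations of stochastic bandit regret. *ALT*.
- Simchi-Levi, D., Zheng, Z., and Zhu, F. (2023). Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.

## A Appendix

We repeatedly use the Donsker–Varadhan inequality, $\mathrm{KL}(Q,\eta)\ge\mathbb E_Qu-\log\mathbb E_\eta e^{u}$. We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

### A.1 Two Lemmas

**Lemma A.1.** *Let $\mathcal M$ be convex, let $Q$ be any distribution, and put $F=\mathrm{KL}_{\inf}(Q,\cdot)$. Let $\underline m<x<x_1$ and $\sigma\in(0,\infty]$. Suppose that $F(x_1)\le D<\infty$ and that $x_0\in\mathbb R$ satisfies $x_0\ge x_1-\sigma(1+D/2)$. Then*

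$$F(x)\le F(x_0)+\frac D\kappa,\qquad\kappa=1+\frac{x_1-x}{\min\{\sigma,\ x-\underline m\}}.$$

*Proof.* The function $F$ is nondecreasing, and it is constant on $(-\infty,\underline m]$. So we may assume $\underline m\le x_0<x$. Put $w=(x_1-x)/(x_1-x_0)\in(0,1)$.

For $j=0,1$, take $\eta_j\in\mathcal M$ with $m(\eta_j)\ge x_j$ and $\mathrm{KL}(Q,\eta_j)<\infty$, and let $\ell_j=\log(dQ/d\eta_j)$. The mixture $\eta=w\eta_0+(1-w)\eta_1$ lies in $\mathcal M$ and has mean at least $x$. By convexity of log-sum-exp,

$$-\mathrm{KL}(Q,\eta)=\mathbb E_Q\log\big(we^{-\ell_0}+(1-w)e^{-\ell_1}\big)\ge\log\big(we^{-\mathrm{KL}(Q,\eta_0)}+(1-w)e^{-\mathrm{KL}(Q,\eta_1)}\big).$$

Optimizing over $\eta_0,\eta_1$ and using $F(x_1)\le F(x_0)+D$ gives

$$F(x)-F(x_0)\le\Psi(D):=-\log\big(w+(1-w)e^{-D}\big).$$

We claim that

$$\Psi(D)\le\min\Big\{(1-w)D,\ \frac{D}{1+w+wD/2}\Big\}.$$

All three expressions vanish at $D=0$, so it suffices to compare derivatives. We have $\Psi'(D)=(1+\frac w{1-w}e^D)^{-1}\le1-w$. Also,

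$$\Psi'(D)\le\frac1{1+we^D}\le\frac{1+w}{(1+w+wD/2)^2},$$

where the last step follows from $e^D\ge1+D+D^2/2$. This proves the claim.

Finally, $1/(1-w)\ge1+(x_1-x)/(x-\underline m)$ and $w(1+D/2)\ge(x_1-x)/\sigma$. ∎

**Lemma A.2.** *Let $Q_n$ be decoys for $(\nu,\mu)$, let $A_n$ be sets with $Q_n(A_n)\to1$, and let $\ell_n\to\infty$. Suppose*

$$\mathrm{KL}(Q_n,\nu)\le(1+o(1))\ell_n,\qquad\sup\{\eta(A_n):\eta\in\mathcal M,\ m(\eta)\ge\mu\}\le e^{-(1-o(1))\ell_n}.$$

*Then $C(\nu,\mu)=1$.*

*Proof.* Data processing gives $\mathrm{KL}(Q_n,\eta)\ge Q_n(A_n)\log(1/\eta(A_n))-\log2$. Hence $\mathrm{KL}_{\inf}(Q_n,\mu)\ge(1-o(1))\ell_n$. ∎

### A.2 Proof of Theorem 3.1

If $\mu=\underline m$, there are no decoys. Otherwise, let $Q$ be a decoy and put $D=\mathrm{KL}(Q,\nu)$. Take a finite $\sigma>\sigma(\nu)$, or $\sigma=\infty$ if $\sigma(\nu)=\infty$.

For finite $\sigma$, Donsker–Varadhan gives $D\ge2(m(\nu)-m(Q))/\sigma-2$. So in both cases Lemma A.1 applies with $x_0=m(Q)$, $x=\mu$ and $x_1=m(\nu)$. Since $Q\in\mathcal M$, we have $F(x_0)=0$, and thus $\mathrm{KL}_{\inf}(Q,\mu)\le D/\kappa$. Let $\sigma\downarrow\sigma(\nu)$. ∎

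### A.3 Proof of Theorem 3.2

**Finite support is impossible.** Suppose a DE class contains a finitely supported $\nu_0$. Choose a member $Q_0$ with $m(Q_0)<m(\nu_0)$. Recursively choose a decoy $Q_n$ for $(\nu_0,m(Q_{n-1}))$ whose divergence ratio is at most $2$.

The means of the $Q_n$ decrease, and $Q_n\ll\nu_0$ for $n\ge1$. Hence, for $1\le j<n$,

$$\mathrm{KL}(Q_n,Q_j)\ge\mathrm{KL}_{\inf}(Q_n,m(Q_{n-1}))\ge\tfrac12\mathrm{KL}(Q_n,\nu_0)\ge c>0.$$

The last bound follows from Pinsker's inequality and $m(Q_n)<m(Q_0)$.

Pass to a subsequence with a common support that converges to a law $Q$. Letting $n\to\infty$ gives $\mathrm{KL}(Q,Q_j)\ge c$ for each $j$ in the subsequence. But $\mathrm{KL}(Q,Q_j)\to0$ on a finite alphabet, a contradiction.

**Infinite support suffices.** Call a Borel set *rich* if the restriction of $\nu_0$ to it has infinite support. A rich set contains infinitely many disjoint sets of positive mass. Grouping these, it contains infinitely many disjoint rich sets.

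There are two cases.

- If some $B=(-\infty,c]$ has positive mass and a rich complement, fix this $B$.
- Otherwise, $\nu_0$ is carried by a strictly decreasing sequence of atoms. Put $B=\emptyset$.

Index rich sets by finite words $v$ over $\mathbb N$. For the empty word take $S_v=B^c$, and let $S_{v1},S_{v2},\dots$ be disjoint rich subsets of $S_v$. Let $\mathcal M$ consist of the laws $Q_v=\nu_0(\cdot\mid B\cup S_v)$. It contains $\nu_0$.

As $j\to\infty$, the mean $m(Q_{vj})$ tends to $m(\nu_0(\cdot\mid B))$ in the first case, and to the infimum of the atoms in the second. In both cases the limit is strictly below every mean in $\mathcal M$. So if $\mu<m(Q_v)$ is a mean in $\mathcal M$, some $Q_{vj}$ is a decoy for $(Q_v,\mu)$.

For $u\ne vj$, the divergence $\mathrm{KL}(Q_{vj},Q_u)$ is finite only if $u$ is a prefix of $v$. It then equals $\log[\nu_0(B\cup S_u)/\nu_0(B\cup S_{vj})]$, which is positive and smallest at $u=v$. Therefore $\mathrm{KL}_{\inf}(Q_{vj},\mu)=\mathrm{KL}(Q_{vj},Q_v)$. This proves (a).

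In (b), condition 2 clearly implies condition 1. Condition 1 implies condition 3 by Theorem 3.1, because a DE class has no smallest mean. It remains to derive condition 2 from condition 3.

**Construction of the class.** For $n\ge1$, let $I_n=(-n-1,-n]$ and $\ell_n=-\log\nu_0(I_n)$. Then $\ell_n\to\infty$, and condition 3 gives $\liminf\ell_n/n=0$. Choose disjoint infinite sets of indices $\mathcal A$ and $\mathcal B$, with $0<\ell_n<\infty$ on both, such that

$$\sum_{n\in\mathcal A}1/\ell_n<\infty,\qquad \ell_j/j\to0\ \text{ along }\mathcal B.$$

Set $\psi=e^{\ell_n}/\ell_n$ on $I_n$ for $n\in\mathcal A$, and $\psi=0$ elsewhere on $(-\infty,0]$. On $(0,\infty)$, let $\psi$ be finite, nonnegative and $\nu_0$-integrable, with $\psi(y)/y\to\infty$ as $y\to\infty$. Such a function exists by the de la Vallée-Poussin theorem. Then $\mathbb E_{\nu_0}\psi<\infty$.

Fix $b>\mathbb E_{\nu_0}[X+\psi(X)]$ and define

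$$\mathcal L=\big\{\nu:\ \mathbb E_\nu[|X|+\psi(X)]<\infty,\ \ \mathbb E_\nu[X+\psi(X)]<b,\ \ \nu\ge\epsilon\nu_0\text{ for some }\epsilon>0\big\}.$$

This class is convex and contains $\nu_0$. The supremum $\overline m$ of its means is not attained, since any member can be mixed with a little mass above its mean. Moreover,

$$\eta\in\mathcal L,\ m(\eta)\ge\mu\quad\Longrightarrow\quad\mathbb E_\eta\psi\le b-\mu.\tag{4}$$

**The class is DE.** Fix $\nu\in\mathcal L$ with $\nu\ge\epsilon\nu_0$, and $\mu<m(\nu)$. For $n\in\mathcal A$ and large $j\in\mathcal B$, put $w=(j\ell_j)^{-1/2}$ and

$$Q=(1-2w)\,\nu_0(\cdot\mid I_n)+w\,\nu_0(\cdot\mid I_j)+w\,\nu_0.$$

As $j\to\infty$, we have $wj\to\infty$ and $w\ell_j\to0$. Hence, for fixed $n$, the mean of $Q$ tends to $-\infty$ while $\mathbb E_Q\psi$ stays bounded.

Taking $j$ large gives a decoy $Q_n\in\mathcal L$ with $Q_n(I_n)\ge1-1/n$. By convexity of the divergence, it can also be made to satisfy

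$$\mathrm{KL}(Q_n,\nu)\le\mathrm{KL}(Q_n,\nu_0)+\log(1/\epsilon)\le\ell_n+1+\log(1/\epsilon).$$

By (4), members with mean at least $\mu$ have $\eta(I_n)\le(b-\mu)\ell_ne^{-\ell_n}$. Lemma A.2 gives $C(\nu,\mu)=1$.

**A dual formula.** Fix $x<\overline m$ and let $G(y)=(x-y,\ y+\psi(y)-b)$. Some $\eta^\circ\in\mathcal L$ makes both coordinates of $\mathbb E_{\eta^\circ}G$ negative. Hence the convex set

$$\Lambda=\{\lambda\in[0,\infty)^2:\ 1+\lambda\cdot G\ge0\text{ on }\mathbb R\}$$

is compact. We claim that, whenever $G$ is $Q$-integrable,

$$\mathrm{KL}_{\inf}(Q,x)=\max_{\lambda\in\Lambda}\mathbb E_Q\log(1+\lambda\cdot G)<\infty.\tag{5}$$

Call the left side $V$. The inequality "$\ge$" is Donsker–Varadhan.

For the converse, note that $V$ is also the infimum of $\int\log(dQ/d\eta)\,dQ$ over finite measures $\eta$ that integrate $G$ and satisfy $\eta(\mathbb R)\le1$ and $\int G\,d\eta\le0$. Indeed, normalizing such an $\eta$ does not increase the objective. Mixing in $\eta^\circ$ with weight $t$ then gives a member of $\mathcal L$ with mean at least $x$, at a cost of at most $-\log(1-t)$.

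For small $t>0$, the measure $\frac12\eta^\circ+tQ$ is strictly feasible and has finite objective. So $V<\infty$ and Slater's condition holds. There are therefore multipliers $\lambda_0\ge0$ and $\lambda\ge0$ such that $u=\lambda_0+\lambda\cdot G$ satisfies

$$\int\log\frac{dQ}{d\eta}\,dQ+\int u\,d\eta-\lambda_0\ge V$$

for all finite measures $\eta$ that integrate $G$.

Adding large point masses to $\eta$ shows that $u\ge0$. Taking $d\eta=dQ/(u+t)$ and letting $t\downarrow0$ gives $\mathbb E_Q\log u\ge V+\lambda_0-1$. If $\lambda_0=0$, integrating $u\ge0$ against $\eta^\circ$ forces $\lambda=0$, which contradicts this bound. Thus $\lambda/\lambda_0\in\Lambda$, and

$$\mathbb E_Q\log(u/\lambda_0)\ge V+\lambda_0-1-\log\lambda_0\ge V.$$

This proves (5).

**Verifying Assumption 2.2.** Let $\nu\in\mathcal L$ and take $x=m(\nu)<\overline m$. For $\lambda\in\Lambda$, the product $W_n(\lambda)=\prod_{l\le n}(1+\lambda\cdot G(X_l))$ is a nonnegative supermartingale under $\nu$. So is its average $\overline W_n$ under the uniform law on $\Lambda$, taken within the affine hull of $\Lambda$.

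Let $\lambda^*$ maximize $W_n$. The set $\frac n{n+1}\lambda^*+\frac1{n+1}\Lambda$ has uniform mass at least $(n+1)^{-2}$. On this set, $W_n\ge(\frac n{n+1})^nW_n(\lambda^*)\ge W_n(\lambda^*)/e$. By (5),

$$\log\overline W_n\ge n\,\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu))-2\log(1+n)-1.$$

Ville's inequality gives the assumption with $g(n)=2\log(1+n)+1$.

**Verifying Assumption 2.3.** For $x\ge\overline m$, the population and empirical values are both infinite. Let $m(\nu)<x<\overline m$.

If $V=0$, some members $\eta_j$ with means at least $x$ converge to $\nu$ in total variation. By (4), their positive parts are uniformly integrable. Applying Fatou's lemma to the negative parts gives $m(\nu)\ge x$, a contradiction. So $V>0$.

Let $\lambda^*$ attain (5) for $Q=\nu$, and put $Y=\log(1+\lambda^*\cdot G(X))$. Then $\mathbb EY=V$ and $\mathbb Ee^Y<\infty$. Comparing $\lambda^*$ with $(1-t)\lambda^*$ gives $\mathbb E\log(1-t+te^{-Y})\le0$. Dividing by $t$ and applying Fatou's lemma as $t\downarrow0$ yields $\mathbb Ee^{-Y}\le1$.

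Thus $Y$ has a finite moment generating function near zero, and $\log\mathbb Ee^{-\theta(Y-V)}=O(\theta^2)$ for small $\theta$. By (5), $\mathrm{KL}_{\inf}(\hat\nu_n,x)$ is at least the average of $n$ independent copies of $Y$. Chernoff's bound finishes the proof. ∎

### A.4 Proof of Theorem 4.1

Implied constants may depend on the instance and on the fixed parameters below, but not on $n$, $t$ or $T$.

**Controlling underestimation.** Fix an arm $j$ and a level $x$ with $\underline m<x<\mu_j$. Take a finite $\sigma>\sigma(\nu_j)$, or $\sigma=\infty$ if $\sigma(\nu_j)=\infty$. Put $\kappa_j=1+(\mu_j-x)/\min\{\sigma,x-\underline m\}$. We show that, for real $t\ge3$,

$$\mathbb P\big(\exists n:\ x\notin J_j(n,t)\big)=O\big((t\log^2t)^{-\kappa_j}\big).\tag{6}$$

Let $z=\kappa_j\log(t\log^2t)$ and $D_n=(z+g(n))/n$. By Assumption 2.2, outside an event of probability at most $e^{-z}$ we have $F_{j,n}(\mu_j)\le D_n$ for all $n$.

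Suppose $\sigma$ is finite. Jensen's inequality gives $\mathbb E_{\nu_j}e^{2(\mu_j-X)/\sigma}<e^2$. So there is $M\ge1$ with $\mathbb E_{\nu_j}e^{2(\mu_j-X\wedge M)/\sigma}\le e^2$. It follows that

$$\exp\Big(\sum_{l\le n}\big[2(\mu_j-X_{j,l}\wedge M)/\sigma-2\big]\Big)$$

is a supermartingale. Treating $n\ge M^4$ and $n<M^4$ separately gives $n\hat m_{j,n}\ge\sum_{l\le n}(X_{j,l}\wedge M)-M^5$. By Ville's inequality, outside an event of probability $O(e^{-z})$,

$$\hat m_{j,n}\ge\mu_j-\sigma(1+D_n/2)\quad\text{for all }n.$$

For $\sigma=\infty$ this condition is vacuous.

Outside these two events, Lemma A.1 gives, for all $n$,

$$F_{j,n}(x)\le F_{j,n}(\hat m_{j,n})+\frac{z/\kappa_j+g(n)}n.$$

This means $x\in J_j(n,t)$, which proves (6). For $x=\mu_j$, the same bound with $\kappa_j=1$ follows directly from Assumption 2.2.

**Controlling overestimation.** Fix $\mu_i<x\le\mu_1$ and $0<v<v'<\mathrm{KL}_{\inf}(\nu_i,x)$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)(v'-\epsilon)\ge v$, and put $x'=\mu_i+\epsilon(x-\mu_i)$. For some $c>0$, outside an event of probability $O(e^{-c\sqrt n})$,

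$$F_{i,n}(x)\ge v',\qquad F_{i,n}(\mu_i)\le\epsilon,\qquad\hat m_{i,n}\le x'.$$

The first two bounds follow from Assumptions 2.3 and 2.2. For the third, choose $L>0$ with $\mathbb E_{\nu_i}\max\{X,-L\}<x'$, and apply Hoeffding's inequality to the rewards clipped to $[-L,n^{1/4}]$.

When these bounds hold, $F_{i,n}(x')$ is finite. To see this, take a member at finite divergence from $\hat\nu_{i,n}$ and mix it with $\nu_1$, whose mean exceeds $x'$. Since $\mathcal L$ is convex, so is $F_{i,n}$. Therefore

$$F_{i,n}(x)-F_{i,n}(\hat m_{i,n})\ge F_{i,n}(x)-F_{i,n}(x')\ge(1-\epsilon)\big(F_{i,n}(x)-F_{i,n}(\mu_i)\big)\ge v.$$

Consequently there is $n_T=(1+o(1))(\log T)/v$ such that

$$\mathbb P\big(x\in J_i(n,T)\big)=O(e^{-c\sqrt n})\qquad\text{for all }n\ge n_T.\tag{7}$$

**Expected regret.** Take $x=\mu_1$. If arm $i$ is pulled at a time $t\in(K,T]$, then its set contains $\mu_1$ or the set of arm 1 does not. The sets grow with $t$, so

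$$N_i(T)\le1+\sum_{n\ge1}\mathbb I\{\mu_1\in J_i(n,T)\}+\sum_{t\ge3}\mathbb I\{\exists n:\mu_1\notin J_1(n,t)\}.$$

By (6) and (7), $\mathbb E[N_i(T)]\le n_T+O(1)$. Letting $v\uparrow\mathrm{KL}_{\inf}(\nu_i,\mu_1)$ proves (2).

**Regret tail.** Take $\mu_i<x<\mu_{i-1}$ and $y\in\mathcal D_\gamma(T)$. For large $T$ we have $\lfloor y\rfloor\ge\max\{n_T,K+1\}$.

If $N_i(T)>y$, then pull number $\lfloor y\rfloor+1$ of arm $i$ occurs at a time in $[y,T]$. Hence either $x\in J_i(\lfloor y\rfloor,T)$, or every $j<i$ has some $n$ with $x\notin J_j(n,y)$. The latter $i-1$ events depend on different reward sequences, so they are independent. Thus

$$\mathbb P(N_i(T)>y)=O\big(e^{-c\sqrt y}+y^{-\sum_{j<i}\kappa_j}\big),$$

uniformly in $y$. Letting $x\downarrow\mu_i$, and $\sigma\downarrow\sigma(\nu_j)$ for each $j$, proves (3). ∎

### A.5 Proof of Theorem 5.1

**A density bound for $s\ge-1$.** Let $p\in\mathcal S_s$ have mean at least $\mu$. Then $1/p$ is convex. The interval $(\mu/2,1)$ has mass at least $\mu/2$, so it contains a point $y$ with $p(y)\ge\mu/2$. For $0<x\le\mu/4$ and $0\le z\le\mu/4$, convexity on $[x,y]$ gives

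$$\frac1{p(x+z)}\le\frac1{p(x)}+\frac{8z}{\mu^2}.$$

Integrating $p(x+z)$ over $z$ yields $1\ge\frac{\mu^2}8\log(1+2p(x)/\mu)$. Hence $p\le e^{8/\mu^2}$ on $(0,\mu/4]$.

**A density bound on $\mathbb R$.** A positive log-concave density with mean $m$ satisfies $(m-x)p(x)\le4$. To see this, translate and rescale so that $x=0$ and $p(0)=1$.

If $p(2)\ge e^{-1}$, then $\int_0^2p\ge2(1-e^{-1})>1$, which is impossible. So log-concavity gives $p(z)\le e^{-z/2}$ for $z\ge2$, and $m\le2+4/e<4$. In particular, members with mean at least $\mu$ have density at most $4$ on $(-\infty,\mu-1]$.

**The decoys.** Let $\nu$ have density $p$ and mean above $\mu$. Let $A_n$ be a closed interval of length $1/n$, centered at $\mu/8$ in the first setting and at $\mu-2$ in the second. For $L>0$, define

$$q_L=\big(p^s+L\operatorname{dist}(\cdot,A_n)\big)^{1/s}\quad(s<0),\qquad q_L=p\,e^{-L\operatorname{dist}(\cdot,A_n)}\quad(s=0).$$

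This function is positive and $s$-concave. It is at most $p$, and it decreases to $p\,\mathbb I_{A_n}$ as $L\to\infty$.

For large $n$ and sufficiently large $L=L(n)$, its normalization $Q_n$ is therefore a decoy with $Q_n(A_n)\ge1-1/n$. It satisfies

$$\mathrm{KL}(Q_n,\nu)\le-\log\nu(A_n)=\log n+O(1).$$

By the density bounds, members with mean at least $\mu$ give $A_n$ mass $O(1/n)$, uniformly. Lemma A.2 shows that $C(\nu,\mu)=1$.

**The case $s<-1$.** Put $\alpha=-1/s\in(0,1)$. Any $Q\in\mathcal S_s$ has density $\chi^{-\alpha}$, where $\chi$ is positive and convex and $\inf\chi\le1$. Define

$$\tilde\chi(x)=\inf_{0<y<1}\{\chi(y)+|x-y|\}.$$

This function is positive and convex on $(0,1)$, and $\tilde\chi\le\min\{\chi,2\}$. There are $0\le u\le v\le1$ such that it equals $\chi$ on $(u,v)$, has slope $-1$ on $(0,u)$, and has slope $1$ on $(v,1)$. Thus

$$\int_0^1\tilde\chi^{-\alpha}\le1+2\int_0^1z^{-\alpha}\,dz=:Z_0<\infty.$$

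The normalization of $\tilde\chi^{-\alpha}$ belongs to $\mathcal S_s$. Its density is at least $\chi^{-\alpha}/Z_0$. It is also at least $1/(2Z_0)$, so its mean is at least $1/(4Z_0)$. Hence $\mathrm{KL}_{\inf}(Q,\mu)\le\log Z_0$ whenever $\mu\le1/(4Z_0)$.

Let $U$ be the uniform law. If $m(Q)<\mu$, Donsker–Varadhan with the function $-x/\mu$ gives $\mathrm{KL}(Q,U)\ge\log(1/\mu)-1$. Therefore $C(U,\mu)\to\infty$ as $\mu\downarrow0$. Truncated exponential laws realize every mean in $(0,1)$, so $\mathcal S_s$ is not DE. ∎

### A.6 Proof of Theorem 5.2

**Preliminaries.** Let $U$ be the uniform law and $\mathcal H=\{h\in\mathcal V:h\ge0\text{ on }[0,1],\ \int_0^1h=1\}$. The set $\mathcal H$ is compact, so each derivative of its elements is uniformly bounded.

Contact sets are finite by analyticity. Each lies in a maximal one, because enlarging a contact set strictly shrinks the subspace of $\mathcal V$ that vanishes on it. Maximal contact sets are nonempty, since $\{0\}$ is a contact set.

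By analyticity and compactness, there are $N\ge1$ and $c>0$ such that $\max_{0\le j\le N}|h^{(j)}(x)|\ge c$ for all $h\in\mathcal H$ and $x\in[0,1]$. So $[0,1]$ splits into boundedly many intervals, on each of which some $|h^{(j)}|$ with $j\le N$ is at least $c/2$.

The sublevel-set estimate (Carbery et al., 1999) says that if $|h^{(j)}|\ge1$ on an interval, with $j\ge1$, then $\{|h|\le u\}$ has measure at most $C_ju^{1/j}$ there. With $\beta=1/N$, we obtain $U(h\le u)=O(u^\beta)$, and hence

$$\int_0^1e^{-h/r}=\int_0^\infty e^{-u}\,U(h\le ru)\,du=O(r^\beta),\tag{8}$$

uniformly in $h\in\mathcal H$ and $r>0$.

**Sufficiency in (a).** Fix $\nu\in\mathcal M_{\mathcal V}$ and $0<\mu<m(\nu)$. Let $Z\subset[0,\mu)$ be a maximal contact set, given by $h\in\mathcal H$, and let $P$ be uniform on $Z$.

The mean map of a full minimal exponential family with bounded statistics is onto the interior of its convex support (Brown, 1986, Theorem 3.6). So some $Q_n\in\mathcal M_{\mathcal V}$ agrees with $(1-\frac1n)P+\frac1nU$ on $\mathcal V$. For large $n$, it is a decoy.

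Since $\mathbb E_{Q_n}h=1/n$, Donsker–Varadhan with $-nh$ and (8) give $H_n:=\mathrm{KL}(Q_n,U)\to\infty$. The log-density of $\nu$ is bounded, so $\mathrm{KL}(Q_n,\nu)=H_n+O(1)$.

For a member $\eta$ with density $e^v$, Jensen's inequality gives $\int_0^1v\le0$. Therefore

$$\mathrm{KL}(Q_n,\eta)=H_n-\mathbb E_{Q_n}v\ge H_n-\max\{\mathbb E_Pv,0\}.$$

It suffices to bound $\mathbb E_Pv$ from above over members with mean at least $\mu$.

Suppose instead that $\mathbb E_Pv_j\to\infty$ along such members. Then $\|v_j\|_\infty\to\infty$, and along a subsequence $v_j/\|v_j\|_\infty\to-\tilde h\ne0$. The normalization $\int e^{v_j}=1$ forces $\tilde h\ge0$. Since $\mathbb E_P\tilde h\le0$, the function $\tilde h$ vanishes on $Z$. By maximality it has no other zero.

Hence $e^{v_j}\to0$ uniformly outside every neighborhood of $Z$. The means are then eventually below $\mu$, a contradiction. Thus $C(\nu,\mu)=1$.

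**Necessity in (a).** Suppose that every maximal contact set has a point above some fixed $\epsilon>0$. Every $\mu\in(0,1)$ is a mean in $\mathcal M_{\mathcal V}$, so it suffices to show that $C(U,\mu)>1$ for small $\mu$. Let $\mu\le\beta\epsilon/8$ and let $Q$ be a decoy. The $O(1)$ terms below depend only on $\mathcal V$ and $\epsilon$.

Put $r=\min_{h\in\mathcal H}\mathbb E_Qh$. It is positive, and the choice $h=2x$ shows that $r<2\mu$.

The functional $\mathbb E_Q-r\mathbb E_U$ is nonnegative on the nonnegative elements of $\mathcal V$. By the Riesz extension and representation theorems, it is integration against a positive measure on $[0,1]$. The minimizers in $\mathcal H$ are exactly the functions that vanish on the support of this measure. Enlarging the zero set of one of them to a maximal contact set, we obtain $h\in\mathcal H$ and $x_1>\epsilon$ with

$$\mathbb E_Qh=r,\qquad h(x_1)=0.$$

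We first bound the numerator. Write the log-density of $Q$ as $M-\lambda h_0$, where $M$ is its maximum, $\lambda>0$, and $h_0\in\mathcal H$ has a zero. Integrating near this zero gives $M\le\log(1+\lambda)+O(1)$. Therefore

$$\mathrm{KL}(Q,U)\le\log(1+\lambda)-\lambda r+O(1)\le\log(1/r)+O(1).\tag{9}$$

Next, let $\eta_\theta$ be the member with density $e^{-h(x)/r+\theta x}/W(\theta)$. Let $\theta\ge0$ be the smallest value with $m(\eta_\theta)\ge\mu$. The derivative of $\log W$ is the mean, so

$$\log W(\theta)\le\log W(0)+\theta\mu\le\theta\mu.$$

Integrating over $[x_1-r\epsilon/2,x_1]$ gives $\log W(\theta)\ge\theta\epsilon/2-\log(1/r)-O(1)$. Since $\mu\le\epsilon/4$, these bounds imply $\theta\le(4/\epsilon)\log(1/r)+O(1)$. Consequently $\theta\mu\le(\beta/2)\log(1/r)+O(1)$.

Using (8) for $W(0)$, we get

$$\mathrm{KL}(Q,U)-\mathrm{KL}(Q,\eta_\theta)=-1+\theta m(Q)-\log W(\theta)\ge\frac\beta2\log\frac1r-O(1).$$

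Recall that $r<2\mu$. By (9), for sufficiently small $\mu$ the right side is at least $(\beta/4)\mathrm{KL}(Q,U)$, for every decoy. Hence $C(U,\mu)\ge(1-\beta/4)^{-1}>1$.

**Proof of (b).** We use the following observation twice. If $v\in\mathcal V$ has at least $k$ zeros in $[0,\epsilon]$, counted with multiplicity, then Rolle's theorem gives a zero of each of $v,v',\dots,v^{(k-1)}$ there. So as $\epsilon\to0$, every limit of such functions with $\|v\|_\infty=1$ is a nonzero multiple of $h_*$.

Suppose first that $h_*>0$ on $(0,1]$. Choose $\lfloor k/2\rfloor$ distinct points of $(0,\epsilon)$ as double zeros, and add $0$ as a simple zero if $k$ is odd. Let $Z_\epsilon$ be the set of these points, and let $\pi_\epsilon$ be the monic polynomial of degree $k$ with these zeros. It is nonnegative on $[0,1]$.

Since $\dim\mathcal V=k+1$, some nonzero $v\in\mathcal V$ has these $k$ zeros. Every nonnegative element that vanishes on $Z_\epsilon$ has them too.

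For any such $v$, the quotient $v(x)/\pi_\epsilon(x)$ is the divided difference of $v$ at these zeros and $x$. By the Hermite–Genocchi formula, it depends continuously on the nodes and on $v$. So along convergent sequences with $\|v\|_\infty=1$ and $\epsilon\to0$, it tends uniformly to a nonzero multiple of $h_*(x)/x^k$, which has no zero on $[0,1]$. For small $\epsilon$, every such quotient is therefore free of zeros. This shows that $Z_\epsilon$ is a maximal contact set, and (a) gives discrimination equivalence.

Conversely, suppose the class is DE, and let $Z\subset[0,\epsilon]$ be a maximal contact set. Among the elements of $\mathcal H$ that vanish on $Z$, choose $h$ with the largest total multiplicity $d$ of zeros.

If $d<k$, the functions in $\mathcal V$ that vanish to at least the same orders form a space of dimension at least two. Pick one, $v$, that is not proportional to $h$. The ratio $v/h$ is analytic on $[0,1]$, and

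$$v-\Big(\min_{[0,1]}\frac vh\Big)h$$

is nonzero and nonnegative. It vanishes on $Z$ and has total multiplicity above $d$, a contradiction.

So $d\ge k$. Letting $\epsilon\to0$, some nonzero multiple of $h_*$ is nonnegative. Since $h_*(x)\sim x^k$ near $0$, we conclude that $h_*\ge0$ on $[0,1]$. ∎

## B Relevant literature

Deviations of regret were studied by Audibert et al. (2009) and Salomon and Audibert (2011). Simchi-Levi et al. (2023) and Gupta et al. (2026) obtain lighter tails by accepting a larger expected regret. Theorem 4.1 keeps the optimal first-order constant. Whether a general class admits an optimal algorithm at all is a separate question, characterized by Ramdas (2026).

The closest works are Fan and Glynn (2025) and Panda and Agrawal (2026). The first introduced discrimination equivalence, proved (1) for SPEFs and stated it for general classes. Its Lemma 1 shows that a SPEF with log-partition function $A$ is DE exactly when the natural parameter is unbounded below and $\theta A'(\theta)-A(\theta)\to\infty$ as $\theta\to-\infty$. The second supplies the general definition, the two concentration assumptions, and the decomposition of the tail event used in Appendix A.4. It also shows by examples that $\mathcal L_{[a,b]}$ and $\mathcal L_{B,\varepsilon}$ are not DE.

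The spike mechanism of Theorem 5.1 can already be seen for Gaussians with unknown variance, from the closed form of $\mathrm{KL}_{\inf}$ in Burnetas and Katehakis (1996). We claim no novelty for that case.

Several tools in the proofs are borrowed. The Jensen step in Lemma A.1 is a known bound for skew divergences (see Nishiyama and Sason, 2020). Dual formulas like (5) are due to Honda and Takemura (2010) and Agrawal et al. (2020). The mixture supermartingale follows Agrawal et al. (2021), with the shrinking argument of Blum and Kalai (1999). The bound $\mathbb Ee^{-Y}\le1$ is an instance of the numeraire property (Larsson et al., 2025). The centering in Algorithm 1 is a generalized likelihood ratio normalization, related to the projection onto the model in Cappé et al. (2013). Counting zeros to describe supporting hyperplanes is classical in the theory of moment spaces (Karlin and Studden, 1966).
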